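\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\one}{\mathds{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{The price of calibrating the length of a prediction interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much coverage a prediction interval must give up when its expected length has to meet a
preset budget under every distribution of the features, and only $N$ unlabeled features are available
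for calibration. Given the conditional law of the output, one rule is uniformly best among those that
meet the budget exactly. In every heteroscedastic Gaussian model its error rate exceeds that of the
oracle by at most $3/(4(N+1))$, with no assumption on the mean, the variance or the features. For
variances bounded above and below, the sharp leading constant is $\sqrt{27/(2\pi e^3)}$. We then
determine the minimax price for every noise distribution and every $N$, up to absolute constants. It is
given by a modulus of continuity of the decreasing rearrangement of the noise density, and its order
ranges from $N^{-1}$ to $N^{-1/2}$. Finally, calibrating the coverage instead of the length has a
price of order $\min(1,\sqrt{\log\varrho/N})$ in the Gaussian model, when the ratio $\varrho$ of the
extreme noise levels is at least $N^2$.
\end{abstract}

\section{Introduction}

A prediction interval (PI) is judged by how often it misses the output and by how long it is. The usual
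practice is to fix the error rate. Denis, Hebiri and Zaoui~\cite{DHZ} proposed to fix the expected
length $\ell$ instead. The best predictor is then a level set of the conditional density of the output.
Its level depends on the distribution of the features, and they estimate it from $N$ unlabeled
observations. In the heteroscedastic Gaussian model, their bounds on the deviation of the length and on
the excess risk both contain a term of order $N^{-1/2}$, up to a logarithm. Their simulations look much
better. Ten unlabeled points already suffice, while calibrating the error rate takes several hundred
labeled ones.

This suggests the following question. Suppose that the length constraint must hold at every sample size
and for every distribution of the features, as the coverage constraint does in conformal prediction.
\emph{How much coverage does this cost, and which property of the noise determines the cost?} To
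isolate the calibration step we treat the conditional density as given. The error made in estimating it
enters additively (Proposition~\ref{prop:plugin}).

\paragraph*{Main contributions.}
We call \emph{price} the difference between the error rate of a rule and that of the oracle with
expected length $\ell$. Among the rules whose expected length is always exactly $\ell$, the best one
shares a total length $(N+1)\ell$ between the calibration points and the test point
(Proposition~\ref{prop:best}). Our three main results are the following.

First, in every heteroscedastic Gaussian model the price of this rule is at most $3/(4(N+1))$
(Theorem~\ref{thm:gauss}). No boundedness, continuity or margin condition is needed. We also find the
sharp leading constant for bounded variances.

Second, we solve the problem for arbitrary noise (Theorem~\ref{thm:general}). If $q^*$ is the
decreasing rearrangement of the noise density, the minimax price is, up to absolute constants,
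\[
h\,\sup_{t>0}\ t\,\big(q^*(t)-q^*(e^h t)\big),\qquad h=(N+1)^{-1/2}\enspace.
\]
The lower bound covers all rules whose expected length never exceeds $\ell$. The worst case for exact
rules is $(1+o(1))/\sqrt{8\pi N}$, and uniform noise attains it (Proposition~\ref{prop:worst}).

Third, we show that length and coverage constraints, which lead to the same family of oracles, have
different prices (Theorem~\ref{thm:coverage}). For exact coverage, no sample size makes the price small
uniformly over Gaussian models.

\paragraph*{Related works.}
The closest work is~\cite{DHZ}. It extends to regression the size constraint introduced for
classification in~\cite{DH}. In classification a term of order $(n+N)^{-1/2}$ is unavoidable, where $n$
is the number of labeled points~\cite{CDH}, and recent procedures control the size up to
$N^{-1/2}$~\cite{Cohen}. The stability of size calibration is observed empirically in~\cite{CDHL,DHZ}.
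Our case $N=0$ corresponds to the comparison of top-$K$ and average-$K$ classifiers in~\cite{LJS}.
Backward conformal prediction~\cite{GBJ} constrains the size of each set and estimates the resulting
coverage. For coverage constraints, see the minimax theory of highest-density sets in~\cite{Ohn} and the
study of their online cost in~\cite{GBM,Liu}.

Treating the test point and the calibration points symmetrically is the principle of conformal
prediction~\cite{VGS}. A threshold computed from all $N+1$ points is a proof device in conformal risk
control~\cite{CRC}; here it is computable, because a length involves no label.
Proposition~\ref{prop:best} follows from the classical completeness argument of~\cite{Halmos,LS}.

The price of the best exact rule is the bias of a sample average approximation, which is known to be
monotone in the sample size by a leave-one-out identity~\cite{MMW}. We bound the increments in this
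identity, in the spirit of the stability analysis of~\cite{KL}. In resource allocation the same quantity
is the gap between the fluid and hindsight optima, and it can be of square-root order in degenerate
problems~\cite{AG,BX}. For features taking two values it is the error of a Bernstein polynomial, so
Theorem~\ref{thm:general} is akin to the direct and converse theorems of~\cite{DT,Totik}, from which we
borrow the idea of smoothing. Our upper bound has to cover all distributions of the features, and our
lower bound all rules. To our knowledge, Theorems~\ref{thm:gauss}--\ref{thm:coverage} are new.

\paragraph*{Outline of the paper.}
Section~\ref{sec:framework} defines the rules and their price. Section~\ref{sec:procedure} presents the
optimal rule and its analysis in the Gaussian model. Section~\ref{sec:extension} treats general noise and
the coverage constraint, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

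\section{General framework}\label{sec:framework}

Let $(\bX,Y)\in\bbR^d\times\bbR$. We write $\mu$ for the law of $\bX$ and $p(\cdot|\bx)$ for the
conditional density of $Y$, which is jointly measurable and defined for all $\bx$. The main example is
\begin{equation}\label{eq:model}
Y=f^*(\bX)+\sigma(\bX)\,\varepsilon\enspace,
\end{equation}
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $\bX$, and $f^*$ and $\sigma>0$ are arbitrary
measurable functions. We denote by $\phi$ and $\Phi$ the density and the distribution function of
$\varepsilon$, and by $|A|$ the Lebesgue measure of $A\subset\bbR$.

\subsection{Optimal coverage at a given length}

For a density $q$ on $\bbR$, let $q^*(t)=\inf\{\lambda\ge0:|\{q>\lambda\}|\le t\}$, $t>0$, be its
decreasing rearrangement. If $q$ is even, continuous and unimodal, then $q^*(t)=q(t/2)$. The largest mass
that $q$ gives to a set of measure $t$ is attained by a level set and equals
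\[
c_q(t)=\int_0^t q^*(s)\,ds\enspace.
\]
We call \emph{profile} any continuous, concave, nondecreasing function from $[0,\infty)$ to $[0,1]$ that
vanishes at $0$. Then $c_q$ is a profile, and we write $c_\bx$ for the profile of $p(\cdot|\bx)$. The best
coverage available to someone who knows both $p$ and $\mu$ is
\begin{equation}\label{eq:V}
V(\ell)=\sup\big\{\E[c_\bX(L(\bX))]\ :\ L\ge0,\ \E[L(\bX)]\le\ell\big\}\enspace.
\end{equation}
This is the coverage of the oracle $\Gamma^*_\ell$ of~\cite{DHZ}. We fix $\ell>0$ throughout.

\subsection{Rules with controlled length and their price}

Let $N\ge0$ and $m=N+1$. The features $\bX_1,\dots,\bX_m$ are i.i.d.\ with unknown law $\mu$. The first $N$
form the calibration sample, and $(\bX_m,Y)$ is the test pair. A \emph{rule} is a jointly measurable set
$\Gamma=\Gamma(\bX_1,\dots,\bX_m;\zeta)\subset\bbR$, where $\zeta$ is an independent randomization. A rule
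may depend on $p$ but not on $\mu$. Rules that use labels of the calibration points are included, since
these labels can be generated from $p$ and $\zeta$.

The expected length of a rule is $\cL_\mu(\Gamma)=\E|\Gamma|$. We say that $\Gamma$ is \emph{exact} if
$\cL_\mu(\Gamma)=\ell$ for all $\mu$, and \emph{conservative} if $\cL_\mu(\Gamma)\le\ell$ for all $\mu$. As
with marginal coverage in conformal prediction, the expectation includes the calibration sample. (The
length bound in~\cite{DHZ} concerns a different quantity, the fluctuation of the length given the sample.)
The \emph{price} of a conservative rule is
\[
\Delta_\mu(\Gamma)=V(\ell)-\P(Y\in\Gamma)\enspace.
\]
It is nonnegative by Jensen's inequality. For an exact rule it is the expected excess risk
$\E[\mathcal E_\ell(\Gamma)]$ of~\cite{DHZ}, because the length penalties in that risk cancel.

\section{Data-driven procedure}\label{sec:procedure}

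\subsection{The pooled prediction interval}

Let $\hat\lambda=\inf\{\lambda>0:\sum_{i=1}^m|\{p(\cdot|\bX_i)>\lambda\}|\le m\ell\}$, and define
\[
\hat\Gamma_i=\{p(\cdot|\bX_i)>\hat\lambda\}\cup\big(\{p(\cdot|\bX_i)=\hat\lambda\}\cap[-s,s]\big),
\qquad i=1,\dots,m\enspace,
\]
where $s\in[0,\infty]$ is the smallest value for which $\sum_i|\hat\Gamma_i|=m\ell$. The \emph{pooled rule}
outputs $\hat\Gamma=\hat\Gamma_m$. In Model~\eqref{eq:model} ties have measure zero, and $\hat\Gamma$ is
the interval centered at $f^*(\bX_m)$ with length $L_{\hat\lambda}(\bX_m)$, where
\[
L_\lambda(\bx)=2\sigma(\bx)\sqrt{2\log_+\frac1{\sqrt{2\pi}\,\lambda\,\sigma(\bx)}}
\qquad\text{and}\qquad\sum_{i=1}^{m}L_{\hat\lambda}(\bX_i)=m\ell\enspace.
\]
Computing it amounts to solving one monotone scalar equation.

\begin{proposition}\label{prop:best}
For every conditional density $p$, the pooled rule is exact. Every exact rule $\Gamma$ satisfies
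$\Delta_\mu(\Gamma)\ge\Delta_\mu(\hat\Gamma)$ for all $\mu$.
\end{proposition}

Hence $\Delta_\mu(\hat\Gamma)$ is the price of exactness itself, at each distribution.

\subsection{Theoretical guarantees}

The relevant constant in the Gaussian model is
\[
c_*=\max_{z>0}z^3\phi(z)=\sqrt{\frac{27}{2\pi e^3}}=0.4625\ldots
\]

\begin{theorem}\label{thm:gauss}
Consider Model~\eqref{eq:model}.
\begin{enumerate}
\item[i)] For all $f^*$, $\sigma$, $\mu$, $\ell$ and $N\ge0$,
\[
\Delta_\mu(\hat\Gamma)\le\frac{3}{4(N+1)}\enspace.
\]
The same bound holds if $Y=f^*(\bX)+S\varepsilon$, where $S>0$ is any random variable such that $(\bX,S)$
is independent of $\varepsilon$.
\item[ii)] If $0<\sigma_0\le\sigma\le\sigma_1<\infty$, then
$\Delta_\mu(\hat\Gamma)\le c_*/(N+1)+C/(N+1)^2$, where $C$ depends only on $\ell$, $\sigma_0$ and $\sigma_1$.
\item[iii)] For every $\eta>0$ there is a function $\sigma$ taking two values such that every sequence of
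conservative rules satisfies $\liminf_{N\to\infty} N\sup_\mu\Delta_\mu(\Gamma_N)\ge c_*-\eta$.
\end{enumerate}
\end{theorem}

The bound in i) is uniform even though the oracle may be very irregular. It may spend its whole budget on
a region that the sample is unlikely to visit. Its length may also have infinite derivative with respect to
the level, which happens where the interval becomes empty. The second statement of i) covers Student,
Laplace and logistic noise, with a shape that may vary with $\bx$.

Part i) also applies to a hard budget. Suppose that $m$ i.i.d.\ test points are to be predicted together,
with a total length of exactly $m\ell$. The sets $\hat\Gamma_1,\dots,\hat\Gamma_m$ then miss on average at
most $3/4$ of a point more than the oracle \emph{in total}, whatever $m$ is.

\paragraph*{Estimated conditional density.}
In practice $p$ is replaced by a conditional density $\hat p$ learned from independent data, possibly
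under another distribution of the features.

\begin{proposition}\label{prop:plugin}
The pooled rule $\tilde\Gamma$ built from $\hat p$ has expected length exactly $\ell$, whatever the law of
$(\bX,Y)$. Moreover,
\[
\Delta_\mu(\tilde\Gamma)\le\Delta_\mu(\hat\Gamma)+\E\Big[\int_\bbR|\hat p(y|\bX)-p(y|\bX)|\,dy\Big]\enspace.
\]
\end{proposition}

Proposition~4 of~\cite{DHZ} bounds the excess risk by a multiple of the $L_1$ error of the estimator plus
$su+s/\sqrt N$, where $s$ and $u$ are truncation and randomization parameters. By
Theorem~\ref{thm:gauss}, the pooled rule replaces these two terms by $3/(4(N+1))$.

\section{Extension and other constraint}\label{sec:extension}

\subsection{Beyond Gaussian noise}

Let $\cQ$ be a nonempty family of densities that is closed under the dilations
$q\mapsto\sigma^{-1}q(\cdot/\sigma)$, $\sigma>0$. The location-scale family of one noise density is an
example, and so is the class of all log-concave densities. The \emph{minimax price} of $\cQ$ is
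\[
\cR_N(\cQ)=\sup_p\ \inf_{\Gamma\text{ conservative}}\ \sup_\mu\ \Delta_\mu(\Gamma)\enspace,
\]
where $p$ ranges over the conditional densities with $p(\cdot|\bx)\in\cQ$ for all $\bx$. Define the modulus
\[
\omega_\cQ(h)=\sup_{q\in\cQ}\ \sup_{t>0}\ t\,\big(q^*(t)-q^*(e^ht)\big),\qquad h>0\enspace.
\]
It is nondecreasing and subadditive, and it is at most $1$ because $tq^*(t)\le c_q(t)$.

\begin{theorem}\label{thm:general}
Let $N\ge0$ and $h=(N+1)^{-1/2}$. For every such family $\cQ$,
\[
\frac{h\,\omega_\cQ(h)}{1320}\ \le\ \cR_N(\cQ)\ \le\ \sup_{p,\mu}\Delta_\mu(\hat\Gamma)\ \le\ 3\,h\,\omega_\cQ(h)\enspace.
\]
\end{theorem}

The constants are not optimized. The theorem shows that the pooled rule is minimax for all families at
once, up to an absolute factor. In particular, allowing the expected length to fall below $\ell$ cannot
improve the rate. For a single noise law, the two extreme rates are characterized as follows.

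\begin{corollary}\label{cor:single}
Let $\cQ$ be the location-scale family of a density $q$. Then $\liminf_N N\cR_N(\cQ)>0$, and
\begin{enumerate}
\item[i)] $\cR_N(\cQ)=O(1/N)$ if and only if $q^*$ is locally Lipschitz on $(0,\infty)$ and
$t^2(q^*)'(t)$ is essentially bounded;
\item[ii)] $\cR_N(\cQ)$ is of order $N^{-1/2}$ if $q^*$ has a jump, and is $o(N^{-1/2})$ otherwise.
\end{enumerate}
\end{corollary}

All intermediate exponents occur. For $q(y)\propto(1-y^2)^a\one_{\{|y|<1\}}$ with $0\le a\le1$, the modulus is
of order $h^a$ and the price is of order $N^{-(1+a)/2}$. This gives $N^{-1/2}$ for uniform noise,
$N^{-3/4}$ for the semicircle law and $N^{-1}$ for the Epanechnikov law. A jump of $q$ itself need not
matter: exponential noise has $q^*(t)=e^{-t}$ and a price of order $1/N$. In classification the analogue
of $q^*$ is a step function, which agrees with the square-root term in~\cite{CDH}.

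For exact rules, the worst case has an explicit constant.

\begin{proposition}\label{prop:worst}
As $N\to\infty$, $\sup_{p,\mu}\Delta_\mu(\hat\Gamma)=(1+o(1))/\sqrt{8\pi N}$, where the supremum is over all
conditional densities. The same holds if the conditional densities are restricted to be uniform on intervals.
\end{proposition}

\subsection{Prediction interval under exact coverage constraint}

Let $\beta\in(0,1)$. A rule has \emph{exact coverage} if $\P(Y\notin\Gamma)=\beta$ for all $\mu$. We measure
its price as before, by comparing it with the oracle that spends the same expected length:
\[
\Delta^{\rm cov}_\mu(\Gamma)=V(\cL_\mu(\Gamma))-(1-\beta),\qquad\text{with }V(\infty)=1\enspace.
\]
Let $\cR^{\rm cov}_N(\varrho)=\sup_p\inf_\Gamma\sup_\mu\Delta^{\rm cov}_\mu(\Gamma)$. Here $p$ ranges over the
Gaussian models~\eqref{eq:model} with $\sigma_0\le\sigma\le\varrho\sigma_0$, and $\Gamma$ over the rules with
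exact coverage. By scaling, the value of $\sigma_0$ plays no role.

\begin{theorem}\label{thm:coverage}
There are positive constants $c$, $C$ and $N_0$, depending only on $\beta$, such that for $N\ge N_0$ and
$\varrho\ge N^2$,
\[
c\,\min\Big(1,\sqrt{\frac{\log\varrho}{N}}\Big)\le\cR^{\rm cov}_N(\varrho)
\le C\,\min\Big(1,\sqrt{\frac{\log\varrho}{N}}\Big)\enspace.
\]
The upper bound is attained by randomized split conformal prediction with the score $p(y|\bx)$.
\end{theorem}

On the same models, exact length costs at most $3/(4(N+1))$. This is a worst-case counterpart of the
stability observed in~\cite{CDHL,DHZ}. The difference is not caused by label noise, since both kinds of
rule know $p$. After an atypical sample, a rule with exact coverage must cover some very noisy points, and
these rare samples can dominate its expected length. Under a length constraint an atypical sample costs
only coverage, which is bounded.

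\section{Conclusion}\label{sec:conclusion}

The price of a distribution-free length constraint is governed by the modulus $\omega_\cQ$. In the Gaussian
model it is of order $1/N$ with a universal constant, whereas a coverage constraint has no uniform
guarantee of this kind.

Two questions remain open. Our proofs place the best constant in Theorem~\ref{thm:gauss}~i) between $c_*$ and
$0.737$, and we do not know whether it equals $c_*$. Theorem~\ref{thm:coverage} does not describe the price of
exact coverage for $\varrho<N^2$.

\newpage
\appendix
\section*{Appendix}

Section~\ref{app:tech} contains the leave-one-out inequality behind the upper bounds of
Theorems~\ref{thm:gauss} and~\ref{thm:general}. Sections~\ref{app:proc} and~\ref{app:ext} prove the results
of Sections~\ref{sec:procedure} and~\ref{sec:extension}.

\section{Technical results}\label{app:tech}

For profiles $c_1,\dots,c_k$, let
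\[
W(c_1,\dots,c_k)=\max\Big\{\sum_{i=1}^kc_i(L_i)\ :\ L_i\ge0,\ \sum_{i=1}^kL_i\le k\ell\Big\}\enspace.
\]
Let $W_{-i}$ be the same quantity without $c_i$, so with budget $(k-1)\ell$. For $b,\kappa>0$, we say that a
profile $c$ is \emph{$(b,\kappa)$-regular} if it has a locally Lipschitz derivative on $(0,\infty)$, with
$tc'(t)\le b$ and $-t^2c''(t)\le\kappa$ almost everywhere. Both conditions are invariant under dilation. Set
\[
K(b,\kappa)=\kappa\,\max\Big\{\frac12\Big(1+\frac b{2\kappa}\Big)^2,\ 4\log2-2\Big\}\enspace.
\]

\begin{lemma}\label{lem:loo}
If $k\ge2$ and $c_1,\dots,c_k$ are $(b,\kappa)$-regular, then
$J:=(k-1)W-\sum_{i=1}^kW_{-i}\le K(b,\kappa)$.
\end{lemma}

\begin{proof}
Let $(L_i)$ be a maximizer with $\sum_iL_i=k\ell$. By optimality, $c_i'(L_i)$ takes a common value
$\lambda\ge0$ over the indices with $L_i>0$. Hence $\lambda L_i\le b$ for all $i$. Let
$\psi(u)=u-\log(1+u)$. Since $c_j+\kappa\log$ is convex on $(0,\infty)$,
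\begin{equation}\label{eq:tangent}
c_j((1+u)L_j)\ge c_j(L_j)+\lambda L_ju-\kappa\psi(u),\qquad u>-1\enspace.
\end{equation}
This also holds when $L_j=0$, because $\psi\ge0$. Put
\[
d_i=L_i-\ell,\qquad B=\sum_jd_j^2,\qquad A_i=\sum_{j\ne i}L_j^2\enspace.
\]
If $B=0$, then $W_{-i}\ge W-c_i(\ell)$ and $J\le0$. We therefore assume $B>0$. Since
$L_i^2=d_iL_i+\ell L_i$ and $L_i\le k\ell$,
\begin{equation}\label{eq:A}
A_i=B+k\ell^2-L_i^2\ge B-d_iL_i\enspace.
\end{equation}

After removing $i$, give the length $(1+s_iL_j)L_j$ to each $j\ne i$. These lengths sum to
$(k-1)\ell-d_i+s_iA_i$. They are feasible as soon as $s_iA_i\le d_i$ and $s_iL_j>-1$ for all $j\neq i$. In that
case~\eqref{eq:tangent} gives
\[
W_{-i}\ge W-c_i(L_i)+\lambda d_i-e_i,\qquad
e_i=\lambda(d_i-s_iA_i)+\kappa\sum_{j\ne i}\psi(s_iL_j)\enspace.
\]
We sum over $i$ and use $\sum_id_i=0$ to get
\begin{equation}\label{eq:J}
J\le\sum_{i=1}^ke_i\enspace.
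\end{equation}
It remains to choose $s_i$ so that $e_i\le K(b,\kappa)\,d_i^2/B$.

\emph{Case $d_i\ge0$.} Take $s_i=\min(\lambda/\kappa,\,d_i/A_i)$, with $s_i=\lambda/\kappa$ if $A_i=0$, and let
$y=\kappa s_i\in[0,\lambda]$. Either $y=\lambda$ or $d_i=s_iA_i$, so
$\lambda(d_i-s_iA_i)=y(d_i-s_iA_i)$. We use $\psi(u)\le u^2/2$ for $u\ge0$, then~\eqref{eq:A} and
$yL_i\le b$, and finally maximize over $y$:
\[
e_i\le yd_i-\frac{y^2A_i}{2\kappa}
\le yd_i\Big(1+\frac b{2\kappa}\Big)-\frac{y^2B}{2\kappa}
\le\frac\kappa2\Big(1+\frac b{2\kappa}\Big)^2\frac{d_i^2}{B}\enspace.
\]

\emph{Case $d_i<0$.} Take $s_i=d_i/A_i$. As $|d_i|\le\ell$, we have
$\sum_{j\ne i}L_j=(k-1)\ell+|d_i|\ge k|d_i|$. The Cauchy--Schwarz inequality gives
$\sqrt{A_i}\ge k|d_i|/\sqrt{k-1}\ge2|d_i|$. Thus $|s_iL_j|\le|d_i|/\sqrt{A_i}\le1/2$ for $j\neq i$. On $[-1/2,0]$ we
have $\psi(u)\le(4\log2-2)u^2$, and $A_i\ge B$ by~\eqref{eq:A}. Hence $e_i\le(4\log2-2)\,\kappa\,d_i^2/B$.
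\end{proof}

Now let $(c_\bx)$ be any jointly measurable family of profiles, and let $\bX_1,\bX_2,\dots$ be i.i.d.\ with
law $\mu$. Define $V=V(\ell)$ by~\eqref{eq:V} and $V_k=k^{-1}\E[W(c_{\bX_1},\dots,c_{\bX_k})]$. Let $J_k$ be the
quantity $J$ computed from these $k$ profiles.

\begin{lemma}\label{lem:sum}
If $\E[J_k]\le a_k$ for all $k>m$, with $a_k\geq 0$, then $V-V_m\le\sum_{k>m}\frac{a_k}{k(k-1)}$. In particular,
$V-V_m\le K(b,\kappa)/m$ if all the $c_\bx$ are $(b,\kappa)$-regular.
\end{lemma}

\begin{proof}
We have $\E[J_k]=k(k-1)(V_k-V_{k-1})$, so it suffices to show that $\liminf_kV_k\ge V$. Let $L$ be feasible
in~\eqref{eq:V}, and let $r_k=\min(1,k\ell/\sum_{i\le k}L(\bX_i))$. The lengths $r_kL(\bX_i)$ are feasible for
$W$, and $c(rt)\ge rc(t)$ for every profile $c$ and $r\in[0,1]$. Hence
$V_k\ge\E[c_\bX(L(\bX))]-\E[1-r_k]$. By the law of large numbers $r_k\to1$ almost surely, which proves the
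first claim. The second follows from Lemma~\ref{lem:loo} and $\sum_{k>m}\frac1{k(k-1)}=\frac1m$.
\end{proof}

\section{Proofs of Section~\ref{sec:procedure}}\label{app:proc}

\subsection{Optimality of the pooled rule}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
The pairs $(\bX_i,\hat\Gamma_i)$ are exchangeable and $\sum_i|\hat\Gamma_i|=m\ell$, so $\hat\Gamma$ is exact. By
the Neyman--Pearson lemma, the sets $\hat\Gamma_i$ maximize $\sum_i\int_{\Gamma_i}p(y|\bX_i)\,dy$ among sets of
total measure at most $m\ell$. This maximum is $W(c_{\bX_1},\dots,c_{\bX_m})$. By exchangeability,
\begin{equation}\label{eq:price}
\Delta_\mu(\hat\Gamma)=V-V_m\enspace.
\end{equation}

Let $\Gamma$ be exact, and let $g(\bx_1,\dots,\bx_m)=\E|\Gamma(\bx_1,\dots,\bx_m;\zeta)|$. Fix
$\bx_1,\dots,\bx_m$ and apply exactness to $\mu\propto\sum_iw_i\delta_{\bx_i}$. For all positive weights,
\[
\sum_{i_1,\dots,i_m}w_{i_1}\cdots w_{i_m}\,g(\bx_{i_1},\dots,\bx_{i_m})=\ell\,(w_1+\dots+w_m)^m\enspace.
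\]
Comparing the coefficients of $w_1\cdots w_m$ shows that $g(\bx_{\pi(1)},\dots,\bx_{\pi(m)})$ has average $\ell$
over the permutations $\pi$. Let $L_i$ be its average over the permutations with $\pi(m)=i$. Then
$\sum_iL_i=m\ell$. By Jensen's inequality, the coverage of $\Gamma$ given the features, averaged over all
permutations, is at most $m^{-1}\sum_ic_{\bx_i}(L_i)\le m^{-1}W(c_{\bx_1},\dots,c_{\bx_m})$. Integrating with
respect to $\mu^{\otimes m}$ gives $\P(Y\in\Gamma)\le V_m$ for every $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
We condition on $\hat p$. Exactness follows from exchangeability as above. Write $p_i=p(\cdot|\bX_i)$ and
$\hat p_i=\hat p(\cdot|\bX_i)$. The sets $\tilde\Gamma_i$ are optimal for $\hat p$, so
\[
\sum_i\int(\one_{\hat\Gamma_i}-\one_{\tilde\Gamma_i})\,p_i
\le\sum_i\int(\one_{\hat\Gamma_i}-\one_{\tilde\Gamma_i})(p_i-\hat p_i)\le\sum_i\int|p_i-\hat p_i|\enspace.
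\]
We take expectations and divide by $m$.
\end{proof}

\subsection{The Gaussian model}

The lower bounds use two distinct features $\bx_0$, $\bx_1$ and the laws
$\mu_\theta=\theta\delta_{\bx_1}+(1-\theta)\delta_{\bx_0}$, $0<\theta<1$. In this setting we write
\[
c=c_{\bx_1},\qquad t_\theta=\ell/\theta,\qquad T=|\Gamma(\bX_1,\dots,\bX_N,\bx_1;\zeta)|\enspace.
\]
Under $\mu_\theta$, every conservative rule satisfies
\begin{equation}\label{eq:two}
V\ge\theta c(t_\theta),\qquad
\P(\bX_m=\bx_1,Y\in\Gamma)\le\theta\,\E_\theta[c(T)],\qquad
\E_\theta\big[|\Gamma|\one_{\{\bX_m=\bx_0\}}\big]\le\theta\,(t_\theta-\E_\theta[T])\enspace.
\end{equation}
In particular, $\E_\theta[T]\le t_\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
i) The profile of a Gaussian density with variance $\sigma^2$ is $c(t)=2\Phi(z)-1$, where $z=t/(2\sigma)$. Hence
\[
tc'(t)=2z\phi(z)\le b:=2\phi(1)=0.4839\ldots,\qquad
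-t^2c''(t)=2z^3\phi(z)\le\kappa:=2c_*=0.9250\ldots
\]
For a scale mixture, the centered interval is optimal for every component. So
$c_\bx(t)=\E[2\Phi(t/(2S))-1\,|\,\bX=\bx]$, and the same two bounds hold. Since $K(b,\kappa)<0.737$, the result
follows from~\eqref{eq:price} and Lemma~\ref{lem:sum}.

\smallskip
ii) We return to the proof of Lemma~\ref{lem:loo}. Some index $j$ has $L_j\le\ell$, and optimality gives
$\lambda\ge c_j'(L_j)\ge c_j'(\ell)\ge\phi(\ell/(2\sigma_0))/\sigma_1$. Therefore $L_i\le b/\lambda\le\bar L$ for
all $i$, where $\bar L\geq \ell$ depends only on $\ell$, $\sigma_0$ and $\sigma_1$. For $k\ge4\bar L^2/\ell^2$,
the identity in~\eqref{eq:A} gives $A_i\ge B+k\ell^2/2$. We now take $s_i=d_i/A_i$ for every $i$. Then
$|s_iL_j|\le2\bar L^2/(k\ell^2)\le1/2$. Since $\psi(u)=u^2/2+O(|u|^3)$ on $[-1/2,1/2]$,
\[
e_i\le\Big(\frac\kappa2+\frac Ck\Big)\frac{d_i^2}{A_i}\le\Big(c_*+\frac Ck\Big)\frac{d_i^2}{B}\enspace.
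\]
By~\eqref{eq:J}, $J_k\le c_*+C/k$. After enlarging $C$, Lemma~\ref{lem:loo} gives the same bound for the
smaller values of $k$. We conclude with Lemma~\ref{lem:sum}.

\smallskip
iii) Fix $\theta_0\in(0,1)$ with $\theta_0c_*\le\eta$. For $\bx\ne\bx_0$, let
$\sigma(\bx)=t_{\theta_0}/(2\sqrt3)$, so that $t_{\theta_0}^2|c''(t_{\theta_0})|=2c_*$. Take $\sigma(\bx_0)$ so
large that $p(\cdot|\bx_0)\le c'(2t_{\theta_0})$. Let $U\subset[\theta_0/2,1)$ be a compact interval with
$\theta_0$ in its interior. For $\theta\in U$ we have $p(\cdot|\bx_0)\le c'(t_\theta)$, so~\eqref{eq:two} gives
\[
\Delta_{\mu_\theta}(\Gamma)\ge\theta\,\E_\theta\big[c(t_\theta)+c'(t_\theta)(T-t_\theta)-c(T)\big]\enspace.
\]
The bracket is a convex function of $T$ with minimum at $t_\theta$. It does not increase when $T$ is replaced
by its projection $\bar T$ on $I=\{t_\theta:\theta\in U\}$. Hence
\[
\Delta_{\mu_\theta}(\Gamma)\ge\frac\theta2\,\min_I|c''|\ \E_\theta[(\bar T-t_\theta)^2]\enspace.
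\]
We use the local asymptotic minimax theorem~\cite[Theorem~8.11]{vdV}. For a differentiable function $g$ and
any estimators $\hat g_N$ based on $N$ Bernoulli($\theta$) observations, it gives
\[
\liminf_NN\sup_{\theta\in U}\E_\theta[(\hat g_N-g(\theta))^2]\ge g'(\theta_0)^2\,\theta_0(1-\theta_0)\enspace.
\]
By Jensen's inequality this extends to randomized estimators. For $g(\theta)=t_\theta$, the right-hand side is
$t_{\theta_0}^2(1-\theta_0)/\theta_0$. Letting $U$ shrink to $\theta_0$, we obtain
$\liminf_NN\sup_\mu\Delta_\mu(\Gamma_N)\ge(1-\theta_0)c_*\ge c_*-\eta$.
\end{proof}

\section{Proofs of Section~\ref{sec:extension}}\label{app:ext}

\subsection{Minimax price for general noise}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We write $\omega=\omega_\cQ$ and note that $h\le1$. The middle inequality holds because $\hat\Gamma$ is
conservative.

\smallskip
\emph{Upper bound.} Let $r_0=(1-e^{-h})/h$ and $r_1=e^hr_0$. The function $1/(hr^2)$ is a probability density on
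$[r_0,r_1]$ with mean $1$. Let $\xi$ have this density. For $q\in\cQ$ and $c=c_q$, define the profile
$\tilde c(t)=\E[c(t\xi)]$. Then
\[
\tilde c'(t)=\frac1h\int_{r_0t}^{r_1t}q^*(s)\frac{ds}s,\qquad
-t^2\tilde c''(t)=\frac th\big(q^*(r_0t)-q^*(r_1t)\big)\le\frac{\omega(h)}{1-e^{-h}}
\le\kappa:=\frac{1.6\,\omega(h)}h\quad\text{a.e.}
\]
Since $\tilde c'$ vanishes at infinity, integration gives $t\tilde c'(t)\le\kappa$. So $\tilde c$ is
$(\kappa,\kappa)$-regular. Jensen's inequality gives $\tilde c\le c$. Using $\E[\xi]=1$ and
$\E|\xi-1|\le(r_1-r_0)/2$, we also have
\[
c(t)-\tilde c(t)=\E\Big[\int_t^{t\xi}(q^*(t)-q^*(s))\,ds\Big]
\le t\,\big(q^*(r_0t)-q^*(r_1t)\big)\,\E|\xi-1|\le\frac{e^h-1}2\,\omega(h)\le h\omega(h)\enspace.
\]
Let $\tilde V$ and $\tilde V_m$ be computed from the profiles $\tilde c_\bx$. Then
$V\le\tilde V+h\omega(h)$ and $V_m\ge\tilde V_m$. As $K(\kappa,\kappa)=9\kappa/8$ and $1/m=h^2$,
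Lemma~\ref{lem:sum} gives $\tilde V-\tilde V_m\le1.8\,h\omega(h)$. With~\eqref{eq:price}, this proves the
upper bound.

\smallskip
\emph{Lower bound.} Let $q\in\cQ$ and $M>0$. Take $p(\cdot|\bx_0)=M^{-1}q(\cdot/M)$, and $p(\cdot|\bx)=q$ for
$\bx\ne\bx_0$. Let $\Gamma$ be conservative. By Jensen's inequality,
$\P(\bX_m=\bx_0,Y\in\Gamma)\le c(\ell/M)$.

We first write $c$ as a mixture of profiles with a single kink. Let $\nu$ be the measure on $(0,\infty)$ with
$\nu((t,\infty))=q^*(t)$. Then $c(t)=\int\min(s,t)\,\nu(ds)$, and~\eqref{eq:two} gives
\begin{equation}\label{eq:kinks}
\Delta_{\mu_\theta}(\Gamma)+c(\ell/M)\ge\theta\int D_\theta(s)\,\nu(ds),\qquad
D_\theta(s)=\E_\theta[(s-T)_+]-(s-t_\theta)_+\enspace.
\end{equation}
Because $\E_\theta[T]\le t_\theta$, Jensen's inequality shows that $D_\theta(s)\ge0$ for \emph{every} $s$. We
may therefore restrict the integral to any interval.

For $j\in\{-1,0,1\}$, let $\theta_j=1/(1+e^{jh})\ge1/4$. We write $t_j$, $D_j$ and $\E_j$ for the
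corresponding quantities, so that $t_j=\ell(1+e^{jh})$. Under $\theta_j$, a calibration sample with $k$ points
at $\bx_0$ has probability $P_j=e^{jhk}/(1+e^{jh})^N$. Therefore
\[
P_0^2=\cosh(h/2)^{2N}P_1P_{-1}\le e^{1/4}P_1P_{-1}\enspace.
\]
By the Cauchy--Schwarz inequality, the quantities $F_j=\E_j[(s-T)_+]$ satisfy $F_0^2\le e^{1/4}F_1F_{-1}$.

Let $a=\ell(2+h/2)$, $a'=\ell(2+h)$ and $s\in(a,a']$. We have $t_1\ge a'$, $t_0=2\ell$ and
$t_{-1}\ge\ell(2-h)$. It follows that
\[
F_1=D_1(s),\qquad F_0\ge s-t_0\ge\ell h/2,\qquad F_{-1}\le D_{-1}(s)+2\ell h\enspace.
\]
Thus $z=(D_1(s)+D_{-1}(s))/(\ell h)$ satisfies $z(z+2)\ge e^{-1/4}/4>23/121$, so $z\ge1/11$.
Averaging~\eqref{eq:kinks} over $j=\pm1$, we get
\[
\sup_\mu\Delta_\mu(\Gamma)\ge\frac{\ell h}{88}\big(q^*(a)-q^*(a')\big)-c(\ell/M)\enspace.
\]
This holds for every conservative rule. We let $M\to\infty$, and use $\ell\ge2a/5$ and
$\log(a'/a)\ge1-a/a'\ge h/6$, to obtain
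\[
\cR_N(\cQ)\ge\frac h{220}\,\sup_{q\in\cQ}\ a\,\big(q^*(a)-q^*(e^{h/6}a)\big)\enspace.
\]
Dilating $q$ by $\sigma$ has the same effect on the last expression as replacing $a$ by $a/\sigma$. Hence the
supremum equals $\omega(h/6)$, which is at least $\omega(h)/6$ by subadditivity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
We apply Theorem~\ref{thm:general} with $\omega(h)=\sup_tt(q^*(t)-q^*(e^ht))$. For $h\le1$, monotonicity and
subadditivity give $\omega(h)\ge h\omega(1)/2$. Since $\omega(1)>0$, the first claim follows.

By monotonicity, $\cR_N(\cQ)=O(1/N)$ if and only if $\omega(h)=O(h)$ as $h\to0$. This bound on the increments
makes $q^*$ locally Lipschitz with $t^2(q^*)'$ bounded. Conversely, if $t^2|(q^*)'|\le\kappa$, integration gives
$\omega(h)\le\kappa h$. This proves i).

If $q^*$ has a jump, then $\omega$ is bounded away from $0$. Suppose that $q^*$ is continuous. Being monotone
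and integrable, it satisfies $tq^*(t)\to0$ at $0$ and at infinity. Uniform continuity on compact sets then
gives $\omega(h)\to0$. This proves ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
\emph{Lower bound.} Let $\mu=\mu_{1/2}$. Let $p(\cdot|\bx_1)$ and $p(\cdot|\bx_0)$ be uniform on intervals of
lengths $2\ell$ and $M\ell$. If $\hat\theta$ is the proportion of the $m$ points that equal $\bx_1$, then
$W/m\le\min(\hat\theta,1/2)+1/M$, while $V\ge1/2$. Letting $M\to\infty$ shows that the supremum is at least
$\E[(1/2-\hat\theta)_+]=(1+o(1))/\sqrt{8\pi m}$.

\smallskip
\emph{Upper bound.} Let $L=L(\bX)$ be feasible in~\eqref{eq:V} with $\E[L]>0$, and let $L_i=L(\bX_i)$. If
$\sum_iL_i>m\E[L]$, we discard fractions $\tau_i\in[0,1]$ of the lengths, starting from the largest, until
$\sum_i(1-\tau_i)L_i=m\E[L]$. Otherwise we take all $\tau_i=0$. Let $\tau=\sum_i\tau_i$. By concavity,
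$W\ge\sum_ic_{\bX_i}(L_i)-\tau$. It thus suffices to show that $\E[\tau]\le(1+o(1))\sqrt{m/(8\pi)}$, uniformly
in the law of $L$.

If $\tau>0$, let $a>0$ be the smallest length that is reduced. Then $\sum_i\min(L_i,a)=m\E[L]+a\tau$, that is,
\[
\tau=Z(a)-m\,\E[(L/a-1)_+],\qquad Z(a)=\sum_{i=1}^m\big(\min(L_i/a,1)-\E[\min(L/a,1)]\big)\enspace,
\]
where the expectations are taken at fixed $a$. By the quantile transform we may write
$Z(a)=a^{-1}\int_0^a\alpha(\P(L>v))\,dv$, where $\alpha(u)=\sum_i\one_{\{U_i<u\}}-mu$ and the $U_i$ are
i.i.d.\ uniform on $[0,1]$.

Let $\eta=m^{-1/8}$, and define $a_0$ by $\E[(L/a_0-1)_+]=\eta^2$. If $a<a_0$, then
$\tau\le\|\alpha\|_\infty-m^{3/4}\le\|\alpha\|_\infty^2/m^{3/4}$. If $a\ge a_0$, we split the integral at $a_0$
and $(1+\eta)a_0$. Beyond the second point, $\P(L>v)\le\eta$ by Markov's inequality. In all cases,
\[
\tau\le Z(a_0)_++\eta\|\alpha\|_\infty+\sup_{u\le\eta}|\alpha(u)|+m^{-3/4}\|\alpha\|_\infty^2\enspace.
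\]
Doob's inequality for the martingale $\alpha(u)/(1-u)$ gives $\E[\sup_{u\le v}\alpha(u)^2]\le8mv$ for
$v\le1/2$. By symmetry, $\E\|\alpha\|_\infty^2\le8m$. The last three terms therefore have expectation
$o(\sqrt m)$.

Finally, $Z(a_0)$ is a centered sum of i.i.d.\ variables with values in $[0,1]$. Call their mean $\theta$. By
convexity, replacing them by Bernoulli variables with mean $\theta$ can only increase $\E[Z(a_0)_+]$. If
$\theta(1-\theta)\le1/(2\pi)$, the result is at most $\frac12\sqrt{m\theta(1-\theta)}\le\sqrt{m/(8\pi)}$. For the
other values of $\theta$ the central limit theorem holds uniformly, and the result is
$(1+o(1))\sqrt{m\theta(1-\theta)/(2\pi)}\le(1+o(1))\sqrt{m/(8\pi)}$.
\end{proof}

\subsection{Price of exact coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We take $\sigma_0=1$, and use twice the bound $\P(|\varepsilon|>z)\le e^{-z^2/2}$.

\smallskip
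\emph{Lower bound.} Let $\sigma(\bx_0)=\varrho$, and $\sigma=1$ elsewhere. Set
\[
\delta=\frac{\beta(1-\beta)}8\min\Big(1,\sqrt{\frac{\log\varrho}N}\Big)\enspace.
\]
Let $\mu_\pm$ give mass $\beta\pm\delta$ to $\bx_0$ and the remaining mass to $\bx_1$. Let $\Gamma$ have exact
coverage, and let $A=\{\bX_m=\bx_0,\,Y\in\Gamma\}$. Under $\mu_+$ the point $\bx_1$ has mass $1-\beta-\delta$, so
$\P_+(A)\ge\delta$. Moreover,
\[
m\chi^2(\mu_+,\mu_-)=\frac{4m\delta^2}{(\beta-\delta)(1-\beta+\delta)}
\le\frac{16N\delta^2}{\beta(1-\beta)}\le\frac{\log\varrho}4\enspace.
\]
The Cauchy--Schwarz inequality gives
$\delta^2\le\P_-(A)(1+\chi^2(\mu_+,\mu_-))^m\le\P_-(A)\,\varrho^{1/4}$. Since $p(\cdot|\bx_0)\le1/\varrho$,
\[
\cL:=\cL_{\mu_-}(\Gamma)\ge\varrho\,\P_-(A)\ge\delta^2\varrho^{3/4}\enspace.
\]
As $\varrho\ge N^2$, we have $\delta\ge c\varrho^{-1/4}$ and hence $\cL\ge c^2\varrho^{1/4}$, with $c>0$ depending
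only on $\beta$. Under $\mu_-$ the oracle can use the length $\cL$ at $\bx_1$ and the length $0$ at $\bx_0$.
So $V(\cL)\ge1-\beta+\delta-e^{-\cL^2/8}$. For $N\ge N_0$ the last term is at most $\delta/2$, and then
$\Delta^{\rm cov}_{\mu_-}(\Gamma)\ge\delta/2$.

\smallskip
\emph{Upper bound.} Take $N_0$ such that $1\le\beta m\le N$. Let
$I\in\{\lfloor\beta m\rfloor,\lceil\beta m\rceil\}$ be an independent index with mean $\beta m$. Let $\Gamma$ be
the level set of $p(\cdot|\bX_m)$ at the $I$-th smallest of the values $p(Y_i|\bX_i)$, $i\le N$. The law of
$p(Y|\bX)$ is continuous. Hence the error rate $\hat\beta$ of $\Gamma$, given $I$ and the calibration sample, is
distributed as the $I$-th smallest of $N$ independent uniform variables. It follows that
$\E[\hat\beta]=\beta$, so $\Gamma$ has exact coverage. Comparison with the smallest of the uniform variables
gives $\E[\log(1/\hat\beta)]\le1+\log N$.

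For $v\in(0,1)$, let $l(v)$ be the expected length of the level set with error rate $v$. By the Neyman--Pearson
lemma, $V(l(v))=1-v$, and no predictor with error rate at most $v$ has smaller expected length. Comparison with
the interval $f^*\pm\varrho\sqrt{2\log(1/v)}$ gives $l(v)^2\le8\varrho^2\log(1/v)$.

Let $\delta=1/N+\sqrt{2\log(\varrho)/N}$. The price never exceeds $\beta$, so we may assume $\delta<\beta$. Since
$I\ge\beta N-1$, Hoeffding's inequality gives
$\P(\hat\beta<\beta-\delta)\le e^{-2N(\delta-1/N)^2}=\varrho^{-4}$. By the Cauchy--Schwarz inequality,
\[
\cL_\mu(\Gamma)=\E[l(\hat\beta)]\le l(\beta-\delta)+\varrho^{-1}\sqrt{8(1+\log N)}\enspace.
\]
The function $V$ is concave and nondecreasing with $0\le V(t)\le t$, so it is $1$-Lipschitz. Therefore
\[
\Delta^{\rm cov}_\mu(\Gamma)\le\delta+\varrho^{-1}\sqrt{8(1+\log N)}\le C\sqrt{\frac{\log\varrho}N}\enspace.
\qedhere
\]
\end{proof}

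\end{document}
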